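# Approximating the VC Dimension: Σ₃ᵖ-Hardness without List Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel and Umans proved that the VC dimension of a set system described by a circuit with $N$ inputs is $\Sigma_3^p$-hard to approximate within a factor $2-\Omega(N^{-\epsilon})$, for every $\epsilon<1/4$. Their proof depends on efficiently list-decodable binary codes. We give a short, self-contained proof that

- replaces the codes and their decoding algorithm by majority votes, analyzed with one variance computation, and
- works for every $\epsilon<1/2$.

By the Arthur–Merlin protocol of Mossel and Umans, the range cannot be extended to $\epsilon=1/2$ unless the polynomial hierarchy collapses.

## 1. Introduction

The Vapnik–Červonenkis dimension of a collection of sets is the largest size of a set on which the collection realizes every possible intersection. How hard it is to compute depends on how the collection is presented. For an incidence matrix, Linial, Mansour and Rivest [9] gave a quasi-polynomial algorithm, and Papadimitriou and Yannakakis [11] proved the problem LOGNP-complete. For a circuit that tests membership, Schaefer [13] proved it $\Sigma_3^p$-complete.

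Mossel and Umans [10] located the approximation threshold of the circuit version at the factor 2. Their main theorem (Theorem 4.1 of the conference version) gives $\Sigma_3^p$-hardness for the factor $2-\Omega(N^{-\epsilon})$, for all $\epsilon<1/4$, where $N$ counts the inputs of the circuit. The gap comes from a disperser, which they build from the list-decoding algorithm of Guruswami and Sudan [7] and a Johnson-type bound on the list size. Better codes give better exponents: substituting the codes of Guruswami and Rudra [6] raises $1/4$ to $1/3$, at the cost of a more involved decoder. We know of no earlier proof that avoids list decoding.

In this paper we show that, for circuits of size polynomial in $N$,

- approximating the VC dimension within $2-KN^{-\epsilon}$ is $\Sigma_3^p$-hard under deterministic many-one reductions, for all constants $K>0$ and $0<\epsilon<1/2$.

This contains the theorem of [10]. The only outside facts used in the proof are the $\Sigma_3^p$-completeness of $\mathrm{QSAT}_3$ and Bertrand's postulate.

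The simplification comes from one observation. In the reduction, a shattered set lets us prescribe slightly more than half of the bits of a string, while the remaining bits are arbitrary. A list-decodable code protects a message against errors in *unknown* positions. Here the positions are *known* before the message is encoded, because they are determined by the shattered set. It is therefore enough to cut the positions into blocks so that we control a majority of every block, and to write one message bit repeatedly in each block.

Section 3 shows that one of polynomially many fixed partitions always works. Section 4 gives the reduction, whose set system follows Schaefer [13] and Mossel and Umans [10], with the majority votes in place of the decoder. Section 5, which the hardness proof does not need, recalls the protocol of [10] to show that the exponent is optimal unless the hierarchy collapses. We do not revisit the separate $\mathcal{AM}$-hardness theorem of [10], or the extension to larger alphabets in its journal version.

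## 2. Preliminaries

**Definition 2.1.** A collection $\mathcal C$ of subsets of a finite set $U$ *shatters* $F\subseteq U$ if $\{F\cap S: S\in\mathcal C\}$ consists of all subsets of $F$. The *VC dimension* of $\mathcal C$ is the maximum size of a shattered set.

**Definition 2.2.** A circuit $C(i,z)$ describes the sets $S_i=\{z: C(i,z)=1\}$. We write $VC(C)$ for the VC dimension of $\{S_i\}_i$, and $N=|i|+|z|$ for the number of inputs of $C$.

For a function $g=g(N)\ge1$, approximation is formalized by the following promise problem.

> **VC dimension with gap $g$**
>
> *Instance:* a circuit $C$ and a positive integer $k$.
>
> YES: $VC(C)\ge k$.
>
> NO: $VC(C)<k/g$.

Inequalities on $g$ are only required to hold for large $N$. We reduce from the $\Sigma_3^p$-complete problem $\mathrm{QSAT}_3$ [15, 16]: given a Boolean formula $\phi(a,b,c)$, decide whether $(\exists a)(\forall b)(\exists c)\,\phi(a,b,c)$.

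## 3. Extraction by majority vote

Let $q$ be a prime and $d$ a positive integer, and put

$$V=\mathbb F_q^d,\qquad n=q^d,\qquad h=\frac{n+q\sqrt n}{2}.$$

We index the positions of $n$-bit strings by $V$, and those of $q$-bit strings by $\mathbb F_q$. Each $u\in V$ partitions $V$ into the blocks

$$B(u,j)=\{v\in V: u\cdot v=j\},\qquad j\in\mathbb F_q .$$

Define $f:\{0,1\}^V\times V\to\{0,1\}^q$ by taking a vote in each block:

$$f(x,u)_j=1\iff x_v=1\text{ for more than half of the }v\in B(u,j).$$

**Lemma 3.1.** *For every $T\subseteq V$ with $|T|\ge h$ there is a $u\in V$ such that*

$$|B(u,j)\cap T|>|B(u,j)\setminus T|\qquad\text{for all }j\in\mathbb F_q. \tag{1}$$

*Consequently, for all $b\in\{0,1\}^q$ and $x\in\{0,1\}^V$,*

$$x_v=b_{u\cdot v}\ \text{ for all }v\in T\quad\Longrightarrow\quad f(x,u)=b. \tag{2}$$

*Proof.* Let $\tau(v)=1$ on $T$ and $\tau(v)=-1$ elsewhere, so that $s=\sum_v\tau(v)=2|T|-n\ge q\sqrt n$. Choose $u\in V$ uniformly at random and let $X_j=\sum_{v\in B(u,j)}\tau(v)$. Two distinct points $v,v'$ lie in the same block with probability $\Pr[u\cdot(v-v')=0]=1/q$. Hence

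$$\mathbb E\sum_j X_j^2=n+\frac1q\sum_{v\ne v'}\tau(v)\tau(v')=n+\frac{s^2-n}{q}.$$

Since $\sum_jX_j=s$ for every $u$,

$$\mathbb E\sum_j\Big(X_j-\frac sq\Big)^2=\mathbb E\sum_jX_j^2-\frac{s^2}{q}=n-\frac nq<n .$$

So for some $u$, every $j$ satisfies $|X_j-s/q|<\sqrt n\le s/q$. Then every $X_j$ is positive, which is (1).

Under the hypothesis of (2), all positions of $B(u,j)\cap T$ carry the bit $b_j$. By (1) they win the vote in that block. ∎

In the terminology of [10], the lemma makes $f$ a zero-error disperser for generalized bit-fixing sources of dimension at least $h$. That is, if a set of strings realizes every pattern on some $T$ with $|T|\ge h$, then $f$, applied to those strings with all seeds $u$, outputs every $q$-bit string. Our seed has $\log n$ bits, more than the seed in [10], but this is harmless in the reduction.

We remark that the ingredients are familiar. The variance computation is the one behind the Leftover Hash Lemma [8]. Gabizon, Raz and Shaltiel [5] partition positions by hashing and output the parity of each block. This suits oblivious bit-fixing sources, where the uncontrolled bits are constants. Majority is a classical defense when those bits may depend on the others [4]. Errors whose possible positions are known to the encoder are called *localized errors*; they were introduced by Bassalygo, Gelfand and Pinsker [3], and efficient codes for them appear in [1]. Our contribution is to see that this easier coding problem is all the reduction needs, and that Lemma 3.1 solves it with the best possible exponent.

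## 4. $\Sigma_3^p$-hardness

**Theorem 4.1.** *For all constants $K>0$ and $0<\epsilon<1/2$, VC dimension with gap $g$ is $\Sigma_3^p$-hard under deterministic polynomial-time many-one reductions when $g\le2-KN^{-\epsilon}$. This holds for circuits of size polynomial in $N$.*

*Proof.* Because $\epsilon<1/2$, we can fix a positive integer $d$ with

$$d/2-1>\epsilon(d+1). \tag{3}$$

Let $\phi(a,b,c)$ be an instance of $\mathrm{QSAT}_3$. Choose a prime $q$ larger than the length $|\phi|$ and larger than a constant $q_0$ specified at the end. By Bertrand's postulate we can find such a $q=O(|\phi|)$ in polynomial time. Add unused variables so that each of $a,b,c$ ranges over $L=\{0,1\}^q$ and **the variable $b_0$ does not occur in $\phi$**. Take $V,n,h,f$ as in Section 3.

The universe is $L\times V$. For each $a\in L$, $x\in\{0,1\}^V$ and $w=(w_u)_{u\in V}\in L^V$, the collection contains the set

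$$S_{a,x,w}=\begin{cases}\{(a,v): x_v=1\}&\text{if }\phi(a,f(x,u),w_u)\text{ holds for all }u\in V,\\[2pt] \emptyset&\text{otherwise.}\end{cases} \tag{4}$$

Testing membership requires $qn$ majority votes and $n$ evaluations of $\phi$. Thus a circuit $C$ for (4) can be built in time polynomial in $n=q^d$, and hence in $|\phi|$. (Elements of $V$ are encoded by $\lceil\log_2n\rceil$ bits, and unused encodings belong to no set.) The number of inputs is $N=(q+n+qn)+(q+\lceil\log_2n\rceil)$, so

$$q^{d+1}\le N\le3q^{d+1}. \tag{5}$$

The reduction outputs $(C,n)$.

**Claim 4.2.** *If $\phi$ is a positive instance, then $VC(C)\ge n$.*

Choose $a$ with $(\forall b)(\exists c)\,\phi(a,b,c)$. Given any $x\in\{0,1\}^V$, choose for each $u$ a string $w_u$ satisfying $\phi(a,f(x,u),w_u)$. Then $S_{a,x,w}=\{(a,v):x_v=1\}$. So every subset of $\{a\}\times V$ belongs to the collection, and $\{a\}\times V$ is shattered.

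**Claim 4.3.** *If $VC(C)\ge h$, then $\phi$ is a positive instance.*

Let $F$ be a shattered set with $|F|\ge h$. It is contained in a member of the collection, so $F=\{a\}\times T$ for some $a\in L$ and $T\subseteq V$. Fix the $u$ given by Lemma 3.1 for $T$.

Let $b\in L$ be arbitrary. We must find $c$ with $\phi(a,b,c)$, and since $b_0$ does not occur in $\phi$ we may assume $b_0=1$. As $F$ is shattered, there are $a',x,w$ with

$$F\cap S_{a',x,w}=\{(a,v): v\in T,\ b_{u\cdot v}=1\}. \tag{6}$$

The right side is nonempty, because $b_0=1$ and $T$ meets $B(u,0)$ by (1). Therefore $a'=a$ and the first case of (4) applies. Now (6) says that $x_v=b_{u\cdot v}$ for all $v\in T$, so $f(x,u)=b$ by (2). The condition in (4) then gives $\phi(a,b,w_u)$, which proves the claim.

It remains to compute the gap. We have

$$\frac nh=\frac{2}{1+q/\sqrt n}\ \ge\ 2-2q^{1-d/2}.$$

By (5), $KN^{-\epsilon}\ge K3^{-\epsilon}q^{-\epsilon(d+1)}$. By (3), this exceeds $2q^{1-d/2}$ for all $q$ above some constant $q_0$. Hence $g\le n/h$. Positive instances thus give $VC(C)\ge n$, and negative instances give $VC(C)<h\le n/g$. ∎

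The single choice $d=5$ satisfies (3) for all $\epsilon<1/4$, so it already covers the range proved in [10].

## 5. Approximation in $\mathcal{AM}$

The following proposition and its proof are due to Mossel and Umans [10]; we include the case we need. It uses the Sauer–Shelah Lemma [12, 14]: a collection of subsets of a $k$-element set with VC dimension less than $t$ has at most $\sum_{i<t}\binom ki$ members.

**Proposition 5.1** ([10]). *For every constant $K>0$, VC dimension with gap $g\ge\max\{1,\,2-KN^{-1/2}\}$ is in $\mathcal{AM}$.*

*Proof.* Since $VC(C)\le N$, Arthur rejects if $k>N$. Otherwise Merlin names a $k$-element set $F$, Arthur chooses a uniformly random $F'\subseteq F$, and Merlin names an index $i$. Arthur accepts if $F\cap S_i=F'$. On a YES instance Merlin always succeeds by naming a shattered set.

On a NO instance, the Sauer–Shelah Lemma shows that Arthur rejects with probability at least $\Pr[\mathrm{Bin}(k,1/2)\ge k/g]$. Here $k/g\le k$, and

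$$\frac kg=\frac k2+\frac{k(2-g)}{2g}\le\frac k2+\frac{K\sqrt k}{2},$$

because $g\ge1$ and $k\le N$. The rejection probability is therefore at least a positive constant depending only on $K$: use the central limit theorem for large $k$, and the bound $2^{-k}$ for the finitely many other $k$. Repetition and the collapse of constant-round protocols [2] place the problem in $\mathcal{AM}$. ∎

**Corollary 5.2.** *If, for some constant $K>0$, VC dimension with gap $\max\{1,\,2-KN^{-1/2}\}$ is $\Sigma_3^p$-hard under polynomial-time many-one reductions, then the polynomial hierarchy collapses to its second level.*

*Proof.* Proposition 5.1 would give $\Sigma_3^p\subseteq\mathcal{AM}$, and $\mathcal{AM}\subseteq\Pi_2^p$ [2]. ∎

## References

[1] R. Ahlswede, L. A. Bassalygo and M. S. Pinsker. Asymptotically optimal binary codes of polynomial complexity correcting localized errors. *Problems Inform. Transmission* 31(2):162–168, 1995.

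[2] L. Babai and S. Moran. Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *J. Comput. System Sci.* 36, 1988.

[3] L. A. Bassalygo, S. I. Gelfand and M. S. Pinsker. Coding for channels with localized errors. *Proc. 4th Joint Swedish–Soviet Workshop on Information Theory*, 1989.

[4] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

[5] A. Gabizon, R. Raz and R. Shaltiel. Deterministic extractors for bit-fixing sources by obtaining an independent seed. *SIAM J. Comput.* 36, 2006.

[6] V. Guruswami and A. Rudra. Soft decoding, dual BCH codes, and better list-decodable ε-biased codes. ECCC Report TR08-036, 2008.

[7] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.

[8] R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

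[9] N. Linial, Y. Mansour and R. Rivest. Results on learnability and the Vapnik–Chervonenkis dimension. *Inform. and Comput.* 90, 1991.

[10] E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *IEEE Conference on Computational Complexity*, 2001. Journal version: *J. Comput. System Sci.* 65, 2002.

[11] C. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. System Sci.* 53, 1996.

[12] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.

[13] M. Schaefer. Deciding the Vapnik–Červonenkis dimension is $\Sigma_3^p$-complete. *J. Comput. System Sci.* 58, 1999.

[14] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41, 1972.

[15] L. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.

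[16] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.
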